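# When can the optimal steering ignore the thrust profile

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependence of the optimal steering on the thrust profile is analyzed. The state-costate system of the maximum principle is regarded as controlled by the throttle, the primer vector being nonzero. In the inverse-square field, vertical flight excepted, a few switchings between any two thrust levels reach an open subset of the level set of the classical rotation integral. No other analytic relation between state and costate therefore survives all changes of profile. Smooth kinematic steering laws that are extremal for all linear, or all bilevel, profiles are then sought in other fields. For an analytic planar potential they exist locally if and only if the potential separates in Cartesian axes, and the thrust direction can rotate only if gravity is linear. They never exist outside the convex hull of an isolated body. An application to a geostationary transfer compares the inverse-square and linear fields.

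## 1. Introduction

The thrust profile of an upper stage is seldom frozen when its trajectory is first designed, and it may change again in flight. A steering law remaining optimal for every profile would decouple the guidance from the engine.

A candidate is given by Cerf [1-3] for planar flight in the inverse-square field. The pitch angle θ is obtained from the radius r, the velocity v and the flight path angle γ by

$$|v|\sin(\gamma-\theta)=v_c\frac{\sin\theta}{\sqrt{1-3\sin^2\theta}},\qquad v_c=\sqrt{\mu/r}.\tag{1}$$

In [1] this law serves for both linear and bilevel profiles, and sweeping their parameters is proposed as a way of generating extremals. Four quite different profiles give the same final mass within 0.2 kg. Two questions follow. Which relations between state and costate can survive a change of profile? In which gravity fields can one steering law suit all profiles?

Earlier work bears on these questions in three ways.

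- In uniform or linear gravity, the primer equation is independent of the trajectory [4,5]. These fields provide examples, but no converse.
- First integrals of optimal trajectories have been derived for central fields [6,7]. The constant-mass minimum-time Kepler problem is not meromorphically Liouville integrable [8]. This does not exclude local integrals, nor relations such as Eq. (1) that would hold on a subfamily of extremals.
- The brackets of the switching function have been computed as far as second-order singular arcs require [9,10].

This paper finds the rank of the whole bracket algebra in the inverse-square field, with variable mass, in two and three dimensions. The rank is as large as rotational symmetry allows, at every point with nonzero primer outside vertical flight (Result 1). Along such extremals the optimal steering must anticipate the thrust profile (Result 2). The analytic planar potentials admitting a smooth engine-independent law are then classified (Result 3), and the exterior fields of isolated bodies are ruled out (Result 4).

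The proofs occupy §2. The law (1) and the example of [1] are revisited in §3.

## 2. Theoretical Analysis

The Pontryagin Maximum Principle (PMP) is applied to the thrust direction alone. The thrust level is kept as a control acting on the resulting Hamiltonian system.

### 2.1 Optimal Control Problem

The position x, velocity v and mass m obey

$$\dot x=v,\qquad \dot v=g(x)+\frac Tm u,\qquad \dot m=-\frac T{v_e}.\tag{2}$$

Here u is a unit vector, $v_e$ is the exhaust velocity, and the profile T(t) is positive and piecewise continuous. The gravity is $g=\nabla W$ with W smooth, and G denotes the Hessian of W. The cost and the constraints bear on the final point.

Write $p=p_v$ for the primer vector, $q=-p_r$ for the opposite of the position costate, and $\rho=|p|$. Maximizing the Hamiltonian gives $u=p/\rho$ and

$$H=H_0+T\Phi,\qquad H_0=p\cdot g-q\cdot v,\qquad \Phi=\frac\rho m-\frac{p_m}{v_e},\tag{3}$$

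$$\dot p=q,\qquad \dot q=Gp,\qquad \dot p_m=T\rho/m^2.\tag{4}$$

An *extremal* is a solution $z=(x,v,m,p,q,p_m)$ of Eqs. (2,4) with $p\ne0$ and $u=p/\rho$. These conditions apply whether the profile is prescribed or has optimized parameters.

An extremal arc on which p and q are somewhere independent determines its primer up to a constant factor. Indeed, a second primer $\kappa(t)p$ satisfies

$$\ddot\kappa\,p+2\dot\kappa\,q=0.\tag{5}$$

Thus κ is constant near a date of independence, and then on the whole arc since $\ddot p=Gp$ is linear.

### 2.2 Poisson Brackets

The Hamiltonian field of a function F(z) is

$$\vec F=-F_q\cdot\partial_x+F_p\cdot\partial_v+F_{p_m}\partial_m-F_v\cdot\partial_p+F_x\cdot\partial_q-F_m\partial_{p_m}.\tag{6}$$

The bracket is $\{F,K\}=\vec FK$, and its field is $[\vec F,\vec K]$. Let $\mathcal I$ be the smallest vector space containing Φ that is closed under the bracket and under $\{H_0,\cdot\}$.

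Two levels $T_1\ne T_2$ define the fields

$$V_i=\partial_t+\vec H_0+T_i\vec\Phi.\tag{7}$$

Their linear combinations include $\vec\Phi$ and $\partial_t+\vec H_0$. Their Lie algebra therefore contains $\vec F$ for every $F\in\mathcal I$.

The first two brackets are classical [9,10]:

$$F_1=\{H_0,\Phi\}=\frac{p\cdot q}{m\rho},\qquad F_2=\{H_0,F_1\}=\frac{|q|^2-(u\cdot q)^2}{m\rho}+\frac\rho m\,u\cdot Gu.$$

On functions independent of v and $p_m$, the field $\vec F_1$ acts as $-m^{-1}u\cdot\partial_x$. Setting $F_{k+1}=\{F_1,F_k\}$ gives

$$F_k=(-1)^k\rho\,m^{1-k}(u\cdot\partial_x)^kW\in\mathcal I,\qquad k\ge3.\tag{8}$$

The brackets thus record the Taylor expansion of the potential along the thrust line.

### 2.3 Inverse-Square Field

Take $W=\mu/r$ with $r=|x|$. Every extremal conserves the rotation integral [6]

$$C=v\times p-x\times q.\tag{9}$$

Let Z be the matrix with columns x, v, p, q. Each column of $\dot Z$ is a linear combination of these four vectors, so their span is constant along an extremal. Its dimension is denoted n, and the motion is studied within this span. The case n = 1 is *vertical flight* and is excluded.

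Let Σ be a level set of C among the points with $x\neq0$, $p\ne0$, $m>0$ and rank Z = n. The Hamiltonian field of a component of C is an infinitesimal rotation of the four vectors. It cannot vanish when they are not collinear, so C is a submersion. Hence Σ is a manifold of dimension

$$d=4n+2-\frac{n(n-1)}2=\begin{cases}9&\text{if }n=2,\\11&\text{if }n=3.\end{cases}\tag{10}$$

Fix any $z_*\in\Sigma$, and let $\mathcal D$ be the span of the vectors $\vec F(z_*)$ with $F\in\mathcal I$. It is tangent to Σ. The aim is to show that it has dimension d.

Let $\mathcal A$ be the set of germs at $z_*$ of smooth functions of finitely many elements of $\mathcal I$. By the chain rule, $\mathcal A$ is closed under the bracket and under $\{H_0,\cdot\}$, and $\vec F(z_*)\in\mathcal D$ for all $F\in\mathcal A$.

**Three functions are recovered from Eq. (8).** Put

$$\alpha=m^2\rho,\qquad\beta=mr,\qquad s=x\cdot u/r.$$

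With the Legendre polynomials $P_k$, Eq. (8) reads $F_k=\mu\,k!\,f_k$, where $f_k=\alpha\beta^{-k-1}P_k(s)$. For small ζ,

$$\sum_{k\ge0}f_k\zeta^k=\alpha\Delta^{-1/2},\qquad\Delta=\beta^2-2\beta s\zeta+\zeta^2.$$

Suppose that a variation $(\delta\alpha,\delta\beta,\delta s)$ annihilates every $f_k$ with $k\ge3$. The variation of the sum,

$$\frac{\Delta\,\delta\alpha-\alpha\,[\beta\,\delta\beta-\zeta\,\delta(\beta s)]}{\Delta^{3/2}},\tag{11}$$

is then a polynomial in ζ near zero. On a half-line where $s\zeta\le0$, this expression is analytic and tends to zero at infinity. It therefore vanishes identically. Its numerator gives successively δα = 0, δβ = 0 and δs = 0.

Three of the $f_k$ with $k\ge3$ consequently have independent differentials in (α, β, s). By the inverse function theorem, α, β and s belong to $\mathcal A$.

**The mass is separated.** For two functions of (x, p, m), Eq. (6) gives

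$$\{F,\{H_0,K\}\}=F_p\cdot K_x+F_x\cdot K_p.$$

With $F=\alpha$ and $K=\beta s=m\,x\cdot u$, this yields

$$\{\alpha,\{H_0,\beta s\}\}=m^3.\tag{12}$$

Hence $\mathcal A$ contains m, ρ and r, and also $p_m=v_e(\rho/m-\Phi)$.

**All scalar products are obtained.** The set $\mathcal A$ now contains $|x|^2$, $x\cdot p$ and $|p|^2$. It contains $x\cdot g$, $p\cdot g$ and $p\cdot Gp$, which are functions of these three. The seven remaining scalar products follow in turn from

$$\begin{aligned}
\{H_0,\tfrac12|x|^2\}&=x\cdot v,&\{H_0,x\cdot v\}&=|v|^2+x\cdot g,\\
\{H_0,\tfrac12|p|^2\}&=p\cdot q,&\{H_0,p\cdot q\}&=|q|^2+p\cdot Gp,\\
\{\tfrac12|p|^2,\tfrac12|v|^2\}&=p\cdot v,&\{H_0,p\cdot v\}&=q\cdot v+p\cdot g,\\
\{\tfrac12|x|^2,\tfrac12|q|^2\}&=x\cdot q.
\end{aligned}\tag{13}$$

**The rank is counted.** The ten scalar products form the classical realization of the Lie algebra sp(4,ℝ). They span the functions $\frac12\operatorname{tr}(ZSZ^t)$, with S symmetric of order 4. The corresponding fields are $\delta Z=ZS\Lambda$, where Λ is a fixed invertible matrix.

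Such a field vanishes exactly when S annihilates the row space of Z. These matrices S form a space of dimension (4−n)(5−n)/2. The fields therefore span 7 dimensions for n = 2 and 9 for n = 3. The functions m and $p_m$ add two more, so that $\dim\mathcal D=d$.

The Lie algebra of $V_1,V_2$ thus spans the tangent space of ℝ × Σ at every point.

Krener's theorem ([11], see also [12, Ch. 8]) now applies. It states that if smooth fields generate the tangent space of an N-dimensional manifold everywhere, then the points reached from a given point by at most N forward arcs, inside any prescribed neighborhood, form a set with nonempty interior.

Consider a nominal extremal on $[t_0,t_f]$ and dates $t_0<t_1<t_2<t_f$. A *modified profile* equals the nominal one except on an interval $[t_1,t']\subset[t_1,t_2]$, where it consists of at most d+1 arcs at the levels $T_1$ and $T_2$.

Krener's theorem at $(t_1,z(t_1))$ gives a reachable open subset of ℝ × Σ, arbitrarily close to this point. This set contains a slice $\{t'\}\times\mathcal U$ with $\mathcal U$ open in Σ. Resuming the nominal profile transports $\mathcal U$ diffeomorphically to the date $t_f$.

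<u>**Result 1.**</u> *In the inverse-square field, take any non-vertical extremal, any interval $[t_1,t_2]$ as above, and any positive levels $T_1\ne T_2$. Keep the initial state and costate fixed. The final points $z(t_f)$ given by the modified profiles contain nonempty open subsets of the level set Σ of C, arbitrarily close to the nominal final point.*

An analytic function on ℝ × Σ that vanishes along all these extremals therefore vanishes on the whole connected component containing them. This leaves no room for a constant primer modulus, a closed-form costate or an exact formula for the mass.

### 2.4 Need for Anticipation

For fixed (x, v), the integral C is linear in (p, q).

- If x and v are independent, it is unchanged by $(\delta p,\delta q)=(x,-v)$ and by $(v,0)$.
- If $v=\lambda x$, it is unchanged by any $(\delta p,\lambda\,\delta p)$.

In both cases δp can be chosen non-parallel to p. By Result 1, two modified profiles lead to the same final state with non-parallel primers.

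To use this pair, the steering before $t_1$ must determine the primer. Suppose that p and q were parallel throughout $[t_0,t_1]$. Then u would be a constant eigenvector of G, so x would remain parallel to u or orthogonal to u. The first case is vertical flight. The second gives $0=\ddot x\cdot u=T/m$, which is impossible.

By Eq. (5), any trajectory that satisfies the PMP with a nontrivial primer, and coincides with the nominal one on $[t_0,t_1]$, has the nominal primer up to a positive factor. For either profile of the pair, uniqueness in Eqs. (2,4) identifies it with the trajectory of Result 1.

A closed-loop law would give the same final thrust direction on both trajectories. Likewise, if both maximized a final payoff J, transversality would make both final primers parallel to the same vector $J_v$. Each conclusion contradicts the choice of the pair.

<u>**Result 2.**</u> *Under the assumptions of Result 1, the following statements hold.*

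*(a) Two modified profiles lead from the same initial state and costate to the same final position, velocity and mass, with non-parallel final thrust directions.*

*(b) No locally Lipschitz law u(t,x,v,m) generates the nominal trajectory and also, from the same initial state, an extremal for every modified profile.*

*(c) Let a $C^1$ payoff J(x,v,m), with $(J_x,J_v)$ nowhere zero, be maximized at the fixed date $t_f$ without final constraints. For some modified profile, no optimal trajectory coincides with the nominal one on $[t_0,t_1]$.*

Statement (c) covers, for instance, the final energy. A brief throttling after $t_1$ forces a change of the optimal steering before $t_1$.

### 2.5 Other Gravity Fields

The potential is now arbitrary, and only the two profile families of [1] are used. Let u(t,x,v) be a smooth law on a nonempty open set $\mathcal O$. It is called *engine-independent* if the closed-loop trajectory through each point of $\mathcal O$, with a given mass there, is an extremal near that point in one of the following senses.

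- **Linear model.** This holds for all linear profiles whose values $(T,\dot T)$ at the point lie in a fixed nonempty open set.
- **Bilevel model.** This holds for the profile switching at the point between two fixed levels $T_1\neq T_2$.

Along the closed loop, $d/dt=X+aY$, where

$$a=T/m,\qquad X=\partial_t+v\cdot\partial_x+g\cdot\partial_v,\qquad Y=u\cdot\partial_v.$$

With $\sigma=\dot\rho/\rho$ and $\Omega=|\dot u|$, the primer equation and its projections on $\dot u$ and u are

$$\ddot u+2\sigma\dot u+(\dot\sigma+\sigma^2)u=Gu,\tag{14}$$

$$\Omega\dot\Omega+2\sigma\Omega^2=\dot u\cdot Gu,\tag{15}$$

$$\dot\sigma+\sigma^2=\Omega^2+u\cdot Gu.\tag{16}$$

For the bilevel model, p is $C^2$ across the switching because $\ddot p=Gp$. Continuity of $\dot u$ gives Yu = 0, and continuity of $\ddot u$ gives YXu = 0. Where Xu ≠ 0, Eq. (15) then defines σ as a smooth function of (t,x,v). Continuity of $\dot\sigma$ gives Yσ = 0.

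For the linear model, $(a,\dot a)$ ranges over an open set, and $\ddot a=3a\dot a/v_e-a^3/v_e^2$. Suppose that Yu ≠ 0 at some point. Then $\Omega^2=|Xu+aYu|^2$ has degree two in a. Where Ω > 0, Eq. (15) gives

$$\sigma=\sigma_0(t,x,v,a)-\dot a\,\frac{\Omega_a}{2\Omega}.$$

The coefficient of $\dot a^2$ in Eq. (16) is $\Omega^{1/2}(\Omega^{-1/2})_{aa}$. Hence $\Omega^{-1/2}$ is affine in a on an interval, which is incompatible with the degree of $\Omega^2$. Therefore Yu = 0 on $\mathcal O$.

Where Xu ≠ 0, the function σ is now affine in a with slope $-Y\Omega/(2\Omega)$. This slope is the coefficient of $\dot a$ in Eq. (16), so it vanishes. The coefficient of a in Eq. (14) then gives $YXu+(Y\sigma)u=0$, and these two terms are orthogonal.

Both models thus give Yu = 0 on $\mathcal O$, and YXu = 0 and Yσ = 0 on $\mathcal O_+=\{Xu\ne0\}$. On $\mathcal O_+$, the vector $y=\sigma u+Xu$ satisfies

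$$Yu=Yy=0,\qquad Xu=y-\sigma u,\qquad Xy=Gu-\sigma y.\tag{17}$$

These equations state that $\vec\Phi$ and $\partial_t+\vec H_0$ are tangent to the manifold $\{p=\rho u,\ q=\rho y\}$, where ρ, m and $p_m$ are free. The fields $\vec F_k$ of Eq. (8) are therefore tangent to it as well.

At a given point, put $\Gamma(\ell)=g(x+\ell u)$ and $g_k=\Gamma^{(k)}(0)$. For ρ = m = 1, the field $(-1)^k\vec F_k$ leaves t, x and p fixed, and has

$$\delta v=kg_{k-1}-(k-1)(u\cdot g_{k-1})u,\qquad\delta q=g_k.$$

Let $P=\partial u/\partial v$ and $Q=\partial y/\partial v$. Tangency means $P\,\delta v=0$ and $Q\,\delta v=\delta q$. Since Pu = Qu = 0 by Eq. (17),

$$Pg_2=0,\qquad g_k=kQg_{k-1}\quad(k\ge3)\qquad\text{on }\mathcal O_+.\tag{18}$$

**Planar fields.** Three cases are distinguished.

- *P ≠ 0 at a point of $\mathcal O_+$.* As v varies, u sweeps an arc of the unit circle. The kernel of P is spanned by u, so $g_2$ is parallel to u along this arc. But $3g_2$ is the gradient of the cubic form $D^3W(x)(u,u,u)$. This form is thus constant on an arc, hence on the circle. Being odd, it is zero.

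- *P = 0 near a point of $\mathcal O_+$.* Then u = u(t,x). With $A=\partial u/\partial x$, the identity YXu = 0 reads Au = 0. Eqs. (14,16) show that $YX^2u=0$, while direct differentiation gives
$$YX^2u=2(XA)u=-2A\,Xu.$$
Since u and Xu span the plane, A = 0 and u = u(t). By Eq. (15), σ depends only on (t,x). The only term of Eq. (16) involving v is $\sigma_x\cdot v$, so σ = σ(t). Eq. (14) now shows that G(x)u(t) is independent of x. As u(t) rotates, G is locally constant.

- *Xu = 0 throughout $\mathcal O$.* By Eq. (14), u is an eigenvector of G. Where the eigenvalues are distinct, u is locally a function of x, and Xu = 0 makes it constant. Then $\partial_1\partial_2W=0$ in axes adapted to u. If instead G is a multiple of the identity on an open set, symmetry of the third derivatives of W makes G locally constant there.

The first two cases cover a dense subset of $\mathcal O_+$, so $D^3W$ vanishes at every position of $\mathcal O_+$. For an analytic potential on a connected domain, these local identities on W extend to the whole domain.

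Conversely, if G is constant, any rotating solution of $\ddot p=Gp$ provides an engine-independent law $u=p(t)/|p(t)|$. If $\partial_1\partial_2W=0$, thrust along the first axis is locally extremal, with $\ddot\rho=(\partial_1^2W)\rho$. Finally, a central potential satisfies $\partial_1\partial_2W=(W''-W'/r)x_1x_2/r^2$.

<u>**Result 3.**</u> *Let W be analytic on a connected planar domain.*

*(a) An engine-independent law exists on some open set if and only if $\partial_1\partial_2W\equiv0$ in some orthonormal axes.*

*(b) Such a law with a rotating thrust direction exists if and only if W is a polynomial of degree at most two. Otherwise every such law is locally constant.*

*(c) The only central fields admitting such a law are $g=cx$ with c constant.*

**Isolated bodies.** Let W be the Newtonian potential in ℝ³ of any nonzero positive mass distribution with compact support. Suppose that the positions of $\mathcal O$ lie outside its convex hull. At least one of the two half-lines $x+\ell u$ then avoids the hull. On it Γ is analytic, tends to zero, is nonzero far away, and satisfies $\Gamma''=O(|\ell|^{-4})$.

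At a point of $\mathcal O_+$, Eq. (18) gives $g_k=\frac12k!\,Q^{k-2}g_2$ for k ≥ 2. Summing the Taylor series yields

$$(I-\ell Q)^3\,\Gamma''(\ell)=g_2.\tag{19}$$

By analyticity this holds along the half-line. The left side tends to zero, so $g_2=0$ and Γ is affine. An affine function tending to zero vanishes identically, which is a contradiction. Hence $\mathcal O_+$ is empty.

Now Xu = Yu = 0, so $[Y,X]=u\cdot\partial_x$ annihilates u. For fixed (t,v), the law is thus constant along a segment of the thrust line. Since Gu is parallel to u, the component of Γ normal to u is constant on this segment. By analyticity and decay it is zero.

Consequently $u=\pm g/|g|$ wherever g ≠ 0, and Xu = 0 makes this direction locally constant. By analyticity g would be parallel to a fixed vector throughout the exterior. This contradicts $g\sim-\mu x/r^3$ at infinity.

<u>**Result 4.**</u> *In three dimensions, no engine-independent law exists outside the convex hull of an isolated body, whatever its mass distribution.*

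## 3. Application

The law (1) is first tested against the bilevel conditions of §2.5. Put

$$s=\sin\theta,\quad c=\cos\theta,\quad \chi=\sqrt{1-3s^2},\quad f=s/\chi,\quad f'=c/\chi^3,\quad V=|v|\cos(\gamma-\theta).$$

The branch c > 0, V > 0 is considered. Eq. (1) sets the velocity normal to the thrust equal to $v_cf$. The thrust does not alter this component, so Yθ = 0 and YV = 1. The first condition Yu = 0 is met.

Let φ be the longitude and $\omega=\dot\varphi-\dot\theta$ the thrust angular rate. Choose units in which $r=v_c=1$ at the point considered. The normal velocity has derivative $-c+\omega V$, while $\dot r=Vs+fc$ and $\dot\varphi=Vc-fs$. Differentiating Eq. (1) gives

$$\omega\,(V+f')=c+f'(Vc-fs)-\tfrac12f(Vs+fc),$$

and therefore

$$Y\omega=\frac{c}{(V+f')^2}\left[\frac{c^2}{\chi^6}-1+\frac{s^2}{2\chi^4}+\frac{s^2}{2\chi^2}\right].\tag{20}$$

This is positive for θ ≠ 0, so $\dot\omega$ jumps at a change of level, whereas u is $C^2$ on an extremal. A trajectory steered by Eq. (1) that switches between distinct levels at θ ≠ 0 is thus never an extremal, even if the levels are optimized.

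The gap in [1] lies in the passage from its Eq. (20) to its Eq. (25). That step takes the parameters to be optimal for every tail of the trajectory. The defect is nevertheless small in shallow flight, being equivalent to $9\theta^2/(V+1)^2$.

The exceptional central field of Result 3 shows what exact independence looks like. Take $g=-\nu^2x$, the linear model of [5], and identify the plane with ℂ. The variables $\xi=v+i\nu x$ and $\eta=v-i\nu x$ satisfy

$$\dot\xi=i\nu\xi+au,\qquad\dot\eta=-i\nu\eta+au.$$

Every trajectory therefore obeys

$$\Delta V=\int a\,dt\ \ge\ |\xi_f|-|\xi_0|.\tag{21}$$

For $\xi_0\ne0$, the law $u=\xi/|\xi|$ gives equality whatever the profile. It is then globally fuel-optimal for the radius, speed and flight path angle that it reaches. The thrust direction rotates at the constant rate ν.

Take $t_0=0$ and a horizontal injection at radius $r_f$, speed $v_f$ and angular range $\varphi_f$. The duration is given by $\tau=\nu t_f=\varphi_f+\theta_0$. The variable $b=\eta/u$ satisfies $\dot b=-2i\nu b+a$ and must end at $b_f=v_f-\nu r_f$. Besides equality in Eq. (21), the profile is subject only to

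$$\int_0^{t_f}a\,e^{i(2\nu t-\tau)}dt=M,\qquad M=b_fe^{i\tau}-b_0e^{-i\tau}.\tag{22}$$

This is a moment problem of the kind used for linear minimum-fuel control [13]. The averages of a circular arc under positive densities fill the interior of its convex hull. For 0 < τ < π, a positive profile therefore exists exactly when

$$|M|<\Delta V\quad\text{and}\quad\operatorname{Re}M>\Delta V\cos\tau.\tag{23}$$

The example of [1] starts with 10000 kg at 150 km, 5000 m/s and 30 deg, with $v_e$ = 2942 m/s. It ends horizontally at 300 km and 10155 m/s. Table 1 applies Eq. (21), with $\nu^2=\mu/r^3$ evaluated at three reference altitudes.

| Reference altitude | 150 km | 300 km | 600 km |
|---|---|---|---|
| Velocity impulse ΔV | 5750 m/s | 5738 m/s | 5716 m/s |
| Final mass | 1416.5 kg | 1422.1 kg | 1432.7 kg |

Table 1 : Optimal performance in linear gravity

The masses reported in [1] lie between 1422.5 and 1422.7 kg, for ranges between 69.3 and 79.2 deg. With the 300 km reference, Eq. (23) gives exactly the same optimal mass for all ranges between about 42 and 164 deg. These figures belong to the linear model, which is accurate only near the reference altitude. They show that the insensitivity observed in [1] is an exact property of that model.

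## 4. Conclusion

The dependence of the optimal steering on the engine has been studied through the brackets of the switching function. In the inverse-square field, along non-vertical extremals, the rotation integral is the only analytic relation preserved by throttling. No Lipschitz closed-loop law remains extremal under all such changes, and maximizing a nondegenerate final payoff at a fixed date requires knowledge of the future thrust.

Among analytic planar fields, only linear gravity admits a smooth rotating law that is extremal for all linear or all bilevel profiles. No smooth law of this kind exists outside the convex hull of an isolated body.

These results concern exact optimality and do not bound the propellant lost by an approximate law. The classification of arbitrary three-dimensional potentials remains open, as does that of laws required to be extremal for constant levels only.

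**Acronyms**

| | |
|---|---|
| PMP | Pontryagin Maximum Principle |
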